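# Parameterized Complexity of Flat CTL: Four Growth Rates in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lück, Meier, and Schindler showed that CTL satisfiability, parameterized by pathwidth plus temporal depth, is W[1]-hard for nearly all operator fragments. We show that at temporal depth one every fragment is fixed-parameter tractable, and we determine the cost. Each of the 1024 depth-one fragments in negation normal form is decidable in time $f(k)\cdot n^{O(1)}$ for treewidth $k$. The operator set determines whether $f(k)$ is $2^{O(k)}$, $2^{O(2^k)}$, $2^{O(k2^k)}$, or $2^{2^{O(2^k)}}$. For every fragment we prove a matching conditional lower bound in the form of an equivalence. Given a path decomposition of width $k$, the $O$ in the first three bounds can be replaced by $o$ if and only if CNF satisfiability, given a primal path decomposition of width $p$, is decidable in time $2^{o(p)}n^{O(1)}$. For the fourth bound the corresponding time is $2^{p^{o(1)}}n^{O(1)}$, which would place NP in subexponential time.

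## 1 Introduction

Computation tree logic CTL [3] is a standard language for specifying reactive systems. Deciding whether a specification is satisfiable is complete for exponential time, so it is natural to look for structure in the formula that makes the task easier.

Lück, Meier, and Schindler [16] took the sum of temporal depth and formula pathwidth as a parameter. They obtained fixed-parameter tractability for the fragment with AX alone, left AF alone open, and obtained W[1]-hardness for all other non-empty operator sets. Their reductions produce formulas of small constant depth, but they all nest temporal operators. This leaves two questions. Can the hardness be pushed down to *flat* formulas, those of temporal depth at most one? If not, how does the running time depend on the width?

We answer both. All of flat CTL is fixed-parameter tractable in the treewidth, so the hardness results do not extend to depth one unless FPT = W[1]. The dependence on the width falls into the four classes of Figure 1. We treat an operator and its dual separately, which refines the fragments of [16] and also covers flat LTL.

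| Class | Condition on the operator set $T$ | $f(k)$ |
|---|---|---|
| IV | $T$ meets both {AF, AU} and {EG, ER}, or $T$ meets {AU, AR} and contains EU | $2^{2^{O(2^k)}}$ |
| III | $T$ contains AU, or $T$ contains AR and meets {AF, EF} | $2^{O(k2^k)}$ |
| II | $T$ contains AX and meets {EX, EG, EU, ER}, or $T$ meets both {AG, AR} and {AF, EX, EF, EU} | $2^{O(2^k)}$ |
| I | otherwise | $2^{O(k)}$ |

*Figure 1. Flat CTL in negation normal form at treewidth $k$ (see Theorem 1). The class of $T$ is given by the first row that applies.*

The bound for class IV is optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{n^{o(1)}})$. The other three are optimal unless CNF satisfiability is subexponential in the primal pathwidth.

Two observations explain the table. A flat formula may prescribe the order of unboundedly many events, but its until operators cannot forbid that a valuation is repeated. Hence only the order of *first* occurrences has to cross a separator, which leads to the factorial of $2^k$ in class III. Branching seems to require arbitrary sets of such orders. The sets that actually arise have much shorter descriptions, so full flat CTL has the same growth rate as AF with its dual. The first observation also lets us extend the tractability of AX in [16] to all formulas in which only next operators have temporal arguments (Theorem 10).

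*Related work.* The journal version [17] of [16] and the work of Lück and Meier [15] treat further logics and graph representations, again with FPT for next operators and W[1]-hardness for other operators. They build on Praveen's study of modal logic [18]. Lück [14] showed that flat CTL is NP-complete, and Demri and Schnoebelen [5] treated flat LTL. Our Lemma 3 is a variant of their small-model arguments. We know of no earlier treewidth algorithm for flat CTL beyond the next operators, and of no earlier tight bounds for these fragments.

Several ingredients of our reductions are borrowed. Achilleos, Lampis, and Mitsou [1] replace propositional variables by modal formulas over few variables. Kim and Gonçalves [9] encode values by positions in a permutation. Foucaud et al. [7] use Sperner families to obtain double-exponential lower bounds inside NP. Proving equivalence with satisfiability at given pathwidth follows Lampis [12]; see also [13]. We do not assume the Exponential Time Hypothesis for 3-SAT, of which a refutation has been claimed (see [6]).

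## 2 Preliminaries

### 2.1 Complexity Theory

Throughout, $n$ is the input length, $[m]=\{1,\dots,m\}$, and logarithms are binary. A problem with parameter $k$ is *fixed-parameter tractable* (FPT) if it is decidable in time $f(k)n^{O(1)}$ for a computable $f$. We take all running time bounds to be non-decreasing.

The *primal graph* of a CNF joins two variables if they share a clause. The problem pw-SAT asks whether a CNF is satisfiable, given a path decomposition of its primal graph of width $p$. Clauses may have any length. A $2^{o(p)}n^{O(1)}$ algorithm for pw-SAT would in particular decide arbitrary CNFs with $N$ variables in time $2^{o(N)}n^{O(1)}$.

### 2.2 Tree- and Pathwidth

A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree $D$. Every edge of the graph must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. The *adhesion* of an edge of $D$ is the intersection of its two bags. If $D$ is a path, we have a *path decomposition*. Treewidth and pathwidth are the respective minimum widths. By duplicating bags we assume that $D$ has maximum degree at most three.

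For a graph of treewidth $k$ one can compute a decomposition of width $k$ in time $2^{O(k^3)}n$ [2], and one of width at most $2k+1$ in time $2^{O(k)}n$ [10].

### 2.3 Logic

We use the usual semantics of CTL over finite Kripke structures in which every world has a successor. There are ten *operators*, each combining a quantifier $\mathsf Q\in\{\mathsf A,\mathsf E\}$ with one of $\mathsf X,\mathsf F,\mathsf G,\mathsf U,\mathsf R$. Release is the dual of until: $\alpha\,\mathsf R\,\beta\equiv\neg(\neg\alpha\,\mathsf U\,\neg\beta)$. Note that
$$\mathsf{QF}\beta\equiv\mathsf Q[\top\,\mathsf U\,\beta]\quad\text{and}\quad\mathsf{QG}\alpha\equiv\mathsf Q[\bot\,\mathsf R\,\alpha].\tag{1}$$

Propositional formulas use $\wedge,\vee,\neg,\top,\bot$. An *atom* is an operator applied to propositional formulas. For a set $T$ of operators, $\mathrm{Flat}(T)$ consists of the formulas built with $\wedge$ and $\vee$ from propositional formulas and atoms with operator in $T$. Its satisfiability problem is $\mathrm{CTL}_1\text{-SAT}(T)$.

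The *syntax graph* $G_\varphi$ is the syntax tree of $\varphi$ with all occurrences of the same variable identified. Decompositions of $\varphi$ are those of $G_\varphi$. The structure $\mathcal A_\varphi$ of [16] additionally requires a binary operator to share a bag with both of its arguments. Our algorithms do not need this, and our reductions provide it, so the results hold for either representation.

## 3 Parameterized Complexity of CTL₁-SAT(T)

We state the classification first and prove its parts in the subsections that follow.

**Theorem 1.** *Let $T$ be a set of operators, with class and bound $f(k)$ as in Figure 1.*

1. *$\mathrm{CTL}_1\text{-SAT}(T)$ is decidable in time $f(k)n^{O(1)}$, where $k$ is the treewidth of the formula.*
2. *Suppose that the input includes a path decomposition of width $k$. The $O$ in $f(k)$ can be replaced by $o$ if and only if pw-SAT is decidable in time*
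   - *$2^{o(p)}n^{O(1)}$, when $T$ is of class I, II, or III;*
   - *$2^{p^{o(1)}}n^{O(1)}$, when $T$ is of class IV.*

*Proof.* Part 1 is Lemma 8. For part 2, Lemmas 12–15 reduce pw-SAT to $\mathrm{CTL}_1\text{-SAT}(T)$ in polynomial time. In the four classes they give $k=O(p)$, $2^k=O(p)$, $k2^k=O(p)$, and $2^k=O(\log p)$, respectively. This proves "only if".

Conversely, Lemma 9 reduces $\mathrm{CTL}_1\text{-SAT}(T)$ to pw-SAT with $p=O(k)$, $O(2^k)$, $O(k2^k)$, and $2^{O(2^k)}$, respectively. Up to a factor $n^{O(1)}$, the reductions take time $1$, $2^{O(k)}$, $2^{O(k)}$, and $2^{O(k2^k)}$. Any fixed power of these factors is absorbed by the improved bound. ∎

Since treewidth is at most pathwidth, the lower bounds apply to treewidth as well. For fragments closed under negation, as in [16], the classification reads as follows.

**Corollary 2.** *Allow arbitrary negations in formulas of temporal depth at most one. Then the statements of Theorem 1 hold with the following classes.*

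1. *CTL over $T\subseteq\{\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{EU}\}$ is of class I if $T=\emptyset$, of class II if $\emptyset\ne T\subseteq\{\mathsf{AX},\mathsf{AG}\}$, and of class IV otherwise.*
2. *LTL over $T\subseteq\{\mathsf X,\mathsf F,\mathsf G,\mathsf U\}$ is of class I if $T\subseteq\{\mathsf X\}$, of class III if $\mathsf U\in T$, and of class II otherwise.*

*Proof.* Pushing negations inwards, or expressing dual operators by negations, contracts some edges, subdivides others once, and may add a new root. This increases the width by $O(1)$. So we may close $T$ under duals and consult Figure 1.

For LTL, prefix every operator in the negation normal form with $\mathsf A$. If the result holds at a world, the LTL formula holds on every path from it. Conversely, a satisfiable LTL formula has an ultimately periodic model, which is a structure with a single path. ∎

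### Algorithms Based on First Occurrences

Atoms whose operator is not AX or EX are called *obligations*. A *letter* is a valuation of the variables. The table defines when a letter is *safe* for an obligation, when it is a *goal*, and which obligations are *eventualities*. Every goal is safe.

| obligation | safe | goal | eventuality |
|---|---|---|---|
| $\mathsf{QF}\beta$ | $\top$ | $\beta$ | yes |
| $\mathsf Q[\alpha\,\mathsf U\,\beta]$ | $\alpha\vee\beta$ | $\beta$ | yes |
| $\mathsf{QG}\alpha$ | $\alpha$ | $\bot$ | no |
| $\mathsf Q[\alpha\,\mathsf R\,\beta]$ | $\beta$ | $\alpha\wedge\beta$ | no |

A word *respects* an obligation if every unsafe letter in it has a goal somewhere before it. It *fulfils* the obligation if it respects it and, in the case of an eventuality, contains a goal. An infinite word satisfies the path formula of an obligation exactly if it fulfils the obligation. A *solution* of a set of obligations is a finite, possibly empty, word that fulfils all of them.

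Let $\operatorname{ord}(w)$ list the distinct letters of $w$ in order of first occurrence. Two facts follow from the definitions.

- **(F1)** Whether $w$ respects or fulfils an obligation depends only on $\operatorname{ord}(w)$.
- **(F2)** If a finite word $u$ and a word $w$ respect an obligation, then so does $uw$. If moreover one of them fulfils it, then so does $uw$.

Fix a set $H$ of atoms and a letter $r$. An obligation in $H$ is *pending* if $r$ is not a goal for it. We use the following sets:

- $\mathcal U$ contains the pending universal obligations.
- $\mathcal E$ contains the pending existential obligations and the EX-atoms of $H$.
- $\mathcal V$ contains the pending eventualities.
- $\mathrm{Next}$ contains the letters that are safe for all of $\mathcal U$ and satisfy the arguments of all AX-atoms in $H$.

We also call a letter safe for $\mathsf{EX}\alpha$ if it satisfies $\alpha$.

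**Lemma 3.** *The atoms of $H$ hold together at some world with valuation $r$ if and only if*

- *(a) $r$ is safe for every obligation in $H$;*
- *(b) $\mathrm{Next}$ is non-empty and contains, for each $e\in\mathcal E$, a letter safe for $e$;*
- *(c) $\mathcal U$ has a solution, and so has $\mathcal U\cup\{e\}$ for each obligation $e\in\mathcal E$.*

*Proof.* At such a world (a) clearly holds. Take an arbitrary path from it and a witness path for each $e\in\mathcal E$. As $r$ is no goal of a pending obligation, the second letters of these paths establish (b). By (F1), sufficiently long prefixes establish (c).

Conversely, for each $e\in\mathcal E$ take a letter $x_e$ from (b) and a solution $w_e$ from (c). For an EX-atom use a solution of $\mathcal U$. Attach to a root labelled $r$ a separate branch spelling $x_ew_er^\omega$. Add one more branch of this form, using any letter of $\mathrm{Next}$ and any solution of $\mathcal U$.

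By (F2), every path from the root fulfils $\mathcal U$, and the path through the branch of an obligation $e$ fulfils $e$. The AX- and EX-atoms hold by the choice of the second letters. Obligations that are not pending are settled by $r$ itself. ∎

Outside class IV the conditions simplify.

**Lemma 4.** *Let the atoms of $H$ have operators in $T$, and assume (a).*

1. *In class III, (c) holds if and only if $\mathcal U\cup\mathcal V$ has a solution.*
2. *In classes I and II, (c) holds if and only if each member of $\mathcal V$ has a goal that is safe for all AG-atoms in $H$.*
3. *In class I, (b) and (c) hold if and only if $\mathrm{Next}\ne\emptyset$, each member of $\mathcal V$ has a goal, and each EX-atom in $H$ has a satisfiable argument.*

*Proof.* All three conditions are necessary once the first is, since every letter of a solution of $\mathcal U$ is safe for the AG-atoms. We prove part 1 and the sufficiency in parts 2 and 3.

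If $e\in\mathcal E$ is an EG- or ER-atom, then $\mathcal U$ contains no eventuality, because $T$ is not of class IV. The empty word then solves $\mathcal U\cup\{e\}$. So only eventualities $e$ matter in (c).

(1) Here $T$ meets {AU, AR}, so $\mathsf{EU}\notin T$. The eventualities in $\mathcal E$ are therefore EF-atoms, which every word respects. By (F2), the concatenation of a solution of $\mathcal U$ and of solutions for these atoms solves $\mathcal U\cup\mathcal V$. Conversely, a solution of $\mathcal U\cup\mathcal V$ solves each of its subsets.

(2) Here $\mathsf{AU}\notin T$. If $\mathsf{AR}\in T$, then $T$ contains none of AF, EF, EU. Hence $\mathcal V=\emptyset$ and (c) holds. Otherwise $\mathcal U$ consists of AG- and AF-atoms. The given goals of the AF-atoms form a solution of $\mathcal U$. Placing the given goal of $e$ in front yields a solution of $\mathcal U\cup\{e\}$.

(3) If $\mathcal V\neq\emptyset$, then $\mathsf{AG}\notin T$, so (c) follows from part 2. For (b), let $e\in\mathcal E$. If $e$ is an EF-atom, every letter is safe for it. Otherwise $\mathsf{AX}\notin T$, so $r\in\mathrm{Next}$, and $r$ serves whenever $e$ is an obligation. If $e$ is an EX-atom, then $T$ also omits AG, AR, and AU, so $\mathrm{Next}$ contains all letters. ∎

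A constant factor in the width would blur the difference between classes II and III. We therefore bring each connective together with its arguments while keeping the bound on the adhesions. Assume that $\varphi$ is not a single variable.

**Lemma 5.** *From a decomposition $(X_t)_{t\in D}$ of $G_\varphi$ of width $k$ one can compute in polynomial time a decomposition $(B_t)_{t\in D}$ with bags of size at most $3(k+1)$ and adhesions of size at most $k+1$. Moreover, each non-variable vertex $g$ is assigned a node $t(g)$ whose new bag contains $g$ and its arguments.*

*Proof.* For each edge $f$ of $G_\varphi$ choose a node $t(f)$ with $f\subseteq X_{t(f)}$. A non-variable vertex $g$ has at most three incident edges $f$. Let $t(g)$ be the median in $D$ of their nodes $t(f)$, or one of these nodes if there are fewer than three edges. The paths $P(g,f)$ from $t(g)$ to $t(f)$ are pairwise edge-disjoint, and their old bags all contain $g$.

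Keep the variables in their old bags. For each $g$ and each incident edge $f$, put the end of $f$ that is the argument into all new bags on $P(g,f)$. Finally put the root $\varphi$ into $B_{t(\varphi)}$. Then $B_{t(g)}$ contains $g$ and its arguments.

A non-variable vertex $g$ with parent $g'$ now occupies two paths that meet in $t(gg')$. A variable occupies its old subtree together with paths that end in it. So we have a decomposition. Each member of $X_t$ contributes at most three vertices to $B_t$. A vertex of a new adhesion $B_t\cap B_{t'}$ comes from a path or subtree that uses the edge $tt'$, and hence from a member of $X_t\cap X_{t'}$. By edge-disjointness, each member contributes at most one such vertex. ∎

We say that $g$ is *located at* $t(g)$. From now on, letters assign truth values to all vertices of $G_\varphi$. They must obey the Boolean connectives and constants, while the values of atoms are free. Every valuation extends to such a letter, so Lemmas 3 and 4 are unaffected. Since atoms occur only below $\wedge$ and $\vee$, we have:

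> $(*)$ The formula $\varphi$ is satisfiable if and only if some letter $r$ with $r(\varphi)=1$ satisfies (a)–(c) for $H=\{\text{atoms } a: r(a)=1\}$.

A *local letter* at $t$ is an assignment to $B_t$ that obeys the connectives and constants located at $t$. For an atom located at $t$, being safe or a goal can be read off the local letter. Local letters that agree on all adhesions combine into a letter. The next lemma is the analogue for words. We write $w|S$ for the letterwise restriction of $w$ to $S$.

**Lemma 6.** *Let $w_t$ be a finite word of local letters for each node $t$. Suppose that $\operatorname{ord}(w_t|S)=\operatorname{ord}(w_{t'}|S)$ for each edge $tt'$ with adhesion $S$. Then some finite word $w$ of letters satisfies $\operatorname{ord}(w|B_t)=\operatorname{ord}(w_t)$ for all $t$.*

*Proof.* By induction over $D$, it suffices to merge two words $u,u'$ of assignments to sets $W,W'$, where $S=W\cap W'$ and $\operatorname{ord}(u|S)=\operatorname{ord}(u'|S)=s_1\cdots s_j$. Cut them as $u=u_1\cdots u_j$ and $u'=u'_1\cdots u'_j$, so that the $i$-th pieces begin at the first occurrence of $s_i$. Let $x_i$ and $x_i'$ be the first letters of these pieces.

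For $i=1,\dots,j$ output the following:

1. the assignment $x_i\cup x'_i$;
2. for each further letter $y$ of $u_i$ in turn, the assignment $y\cup x'_h$, where $y|S=s_h$;
3. for each further letter $y'$ of $u'_i$ in turn, the assignment $x_h\cup y'$, where $y'|S=s_h$.

In steps 2 and 3 we always have $h\le i$. So the restriction of the output to $W$ is $u$ with repetitions of earlier letters inserted, and it has the same order of first occurrences as $u$. The same holds for $W'$ and $u'$. ∎

An *order* on $S$ is a repetition-free word of assignments to $S$. On an adhesion there are $2^{O(k2^k)}$ orders, so storing arbitrary sets of orders would exceed the bound for class IV. For families $\mathcal F,\mathcal G$ of sets of assignments to $S$, let $L(\mathcal F,\mathcal G)$ consist of the orders $s_1\cdots s_j$ with
$$\{s_1,\dots,s_i\}\in\mathcal F\text{ for all }i\in[j],\qquad\{s_1,\dots,s_j\}\in\mathcal G.$$
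This parallels the description of an antimatroid by its feasible sets [11].

**Lemma 7.** *For each set $\mathcal U$ of obligations and each vertex set $S$, the set $\{\operatorname{ord}(w|S): w\text{ solves }\mathcal U\}$ has the form $L(\mathcal F,\mathcal G)$.*

*Proof.* The *content* of $w$ is the set of assignments that occur in $w|S$. Let $\mathcal F$ consist of the contents of finite words respecting all of $\mathcal U$, and $\mathcal G$ of the contents of solutions. Prefixes of solutions respect $\mathcal U$, which gives one inclusion.

Now let $s_1\cdots s_j\in L(\mathcal F,\mathcal G)$. Choose words $w_i$ respecting $\mathcal U$ with contents $\{s_1,\dots,s_i\}$, and a solution $w'$ with content $\{s_1,\dots,s_j\}$. By (F2), $w=w_1\cdots w_jw'$ is a solution, and $\operatorname{ord}(w|S)=s_1\cdots s_j$. ∎

**Lemma 8.** *$\mathrm{CTL}_1\text{-SAT}(T)$ is decidable in time $f(k)n^{O(1)}$ for treewidth $k$.*

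*Proof.* Compute a decomposition, by [10] in class I and by [2] otherwise, and apply Lemma 5. We decide $(*)$.

*Class I.* Let $\Gamma$ be the CNF on the vertices of $G_\varphi$ which says that an assignment is a letter. By adding unit clauses to $\Gamma$, test for each eventuality whether it has a goal, and for each EX-atom whether its argument is satisfiable. Atoms that fail the test must stay outside $H$.

By Lemma 4(3), it remains to find $r$ and one letter of $\mathrm{Next}$. This is expressed by two copies of $\Gamma$, the clause $r(\varphi)=1$, and for each atom a constraint on the copies of the atom and its arguments. Doubling the bags $B_t$ gives primal decompositions of width $O(k)$ for all these CNFs. The usual dynamic program solves them in time $2^{O(k)}n^{O(1)}$.

*Classes II–IV: labels.* We search for a labelling of the edges of $D$. The label of an edge with adhesion $S$ has three components:

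1. an assignment to $S$;
2. a set of assignments to $S$;
3. in class II, another set of assignments to $S$; in class III, a set consisting of one order on $S$; in class IV, a set $L(\mathcal F,\mathcal G)$, stored as the pair $(\mathcal F,\mathcal G)$.

A label thus has $\lambda=O(2^k)$, $O(k2^k)$, or $2^{O(2^k)}$ bits, respectively.

*The local test.* At node $t$ we ask for a local letter $r_t$ that agrees with the first components of the incident labels. It must give $\varphi$ the value 1 if $t=t(\varphi)$. It determines which atoms located at $t$ belong to $H,\mathcal U,\mathcal E,\mathcal V$, and it must satisfy (a) for them.

For components 2 and 3 we define *objects* and *requests* at $t$ by the following table. Only atoms located at $t$ are considered.

| component | objects | requests |
|---|---|---|
| 2 | local letters meeting the conditions for $\mathrm{Next}$ | for each $e\in\mathcal E$: be safe for $e$ |
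| 3, class II | local letters safe for the AG-atoms of $H$ | for each $e\in\mathcal V$: be a goal for $e$ |
| 3, class III | words of local letters solving $\mathcal U\cup\mathcal V$ | none |
| 3, class IV | words of local letters solving $\mathcal U$ | for each obligation $e\in\mathcal E$: fulfil $e$ |

The *trace* on an edge with adhesion $S$ is $x|S$ for a letter $x$, and $\operatorname{ord}(w|S)$ for a word $w$. An object is *admitted* if its trace on each incident edge belongs to the relevant component of that edge's label. For both components the test requires:

- **(T1)** Each element of the component on each incident edge is the trace of an admitted object.
- **(T2)** Some object is admitted, and each request is met by some admitted object.

*Correctness.* Suppose that $r$ satisfies $(*)$, and use its restrictions as first components. Define global objects by the same table, using letters and all atoms. Use the sets of their traces as the other components. In class III use the traces of just one global solution. In class IV the sets have the required form by Lemma 7. The restrictions to $B_t$ of the global objects used are admitted. This gives (T1), and together with (a)–(c) and Lemma 4 it gives (T2).

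Conversely, suppose that all tests succeed. The $r_t$ combine into a letter $r$ with $r(\varphi)=1$ that satisfies (a). Take any admitted object at any node. Moving outwards in $D$ and using (T1), choose admitted objects at all other nodes so that the traces agree on each edge. These combine into a global object, directly for letters and by Lemma 6 and (F1) for words. The global object meets every request that the initial object meets. So (T2) and Lemma 4 give (b) and (c).

*Running time.* There are $2^{O(k)}$ local letters and $O(k)$ atoms at a node. Suppose that orders on the at most three incident edges are given. Whether some word with these traces fulfils given local obligations is a reachability question. A state records how much of each order has appeared and which obligations have met a goal. A local letter may be appended if each of its restrictions is old or next in its order, and if it is safe for the obligations that have not met a goal. A state is final if all orders are complete and all given eventualities have met a goal. There are $2^{O(k)}$ states.

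Hence a test takes time $\tau=2^{O(k)}$ in classes II and III. In class IV we loop over all tuples of orders, so $\tau=2^{O(k2^k)}$. Bottom-up dynamic programming over the labels takes time $2^{O(\lambda)}\tau$ per node. This is within the claimed bound, as is the factor $2^{O(k^3)}$ for the decomposition. ∎

**Lemma 9.** *Given a path decomposition of width $k$, $\mathrm{CTL}_1\text{-SAT}(T)$ reduces to pw-SAT as follows. In class I there is a polynomial-time Turing reduction with $p=O(k)$. In the other classes there is a many-one reduction with $p=O(\lambda)$ that runs in time $(\tau n)^{O(1)}$, for $\lambda$ and $\tau$ as above.*

*Proof.* Lemma 5 does not change $D$, so $D$ is a path. For class I the previous proof already gives the reduction.

In the other classes, the local test runs on a nondeterministic one-tape machine in space $O(\lambda)$ and time $\tau^{O(1)}$. Indeed, the part of the formula located at a node has a description of $O(k\log k)$ bits. Besides this and the labels, the machine stores a constant number of local letters, orders, and counters. It answers reachability questions by guessing the word letter by letter.

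Introduce $\lambda$ variables for each edge of $D$. For each node, add the Cook–Levin tableau of an accepting run of its test, with the first row tied to the incident labels. A tableau has $\tau^{O(1)}$ rows of $O(\lambda)$ variables. Take as bags two consecutive rows together with the incident labels, and order them along $D$. This is a primal path decomposition of width $O(\lambda)$. ∎

Lemma 3 also yields a common extension of the flat case and of the AX result in [16]. Here we make no claim about the optimal running time.

**Theorem 10.** *For formulas built from flat formulas with $\wedge$, $\vee$, AX, and EX, satisfiability is FPT in treewidth plus temporal depth.*

*Proof.* Call a set $Y$ of obligations *stuck* if it contains an eventuality and no letter is both safe for all of $Y$ and a goal for some member of $Y$. We claim that a set $P$ has a solution if and only if it has no stuck subset. (This resembles the tolerance test for defaults [8].)

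Given a solution and a set $Y\subseteq P$ containing an eventuality, the first letter that is a goal for a member of $Y$ is safe for all of $Y$. Conversely, start with $Y=P$ and the empty word. While $Y$ contains an eventuality, append a letter showing that $Y$ is not stuck, and remove the obligations for which it is a goal. The result solves $P$. This proves the claim.

Letters are sets of vertices, so by the claim condition (c) is expressible in monadic second-order logic (MSO) over the syntax graph with its labels and argument relations. Following [16, 18], we define MSO formulas $\sigma_d(Z)$. They state that the subformulas in $Z$ are jointly satisfiable, provided that each has at most $d$ nested next operators.

Every $\sigma_d$ guesses a valuation $r$ and a set $H\supseteq Z$ of subformulas of members of $Z$. It requires that propositional members of $H$ are true under $r$, and that (a) holds. It also requires that $H$ contains both arguments of each of its other conjunctions, and one argument of each of its other disjunctions.

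The formula $\sigma_0$ adds (c). It is correct by Lemma 3, since without next operators $r$ itself witnesses (b).

For $d>0$, let $Z'$ consist of $\mathcal U$ and the arguments of the AX-formulas in $H$. Then $\sigma_d$ adds $\sigma_{d-1}(Z')$. It also adds $\sigma_{d-1}(Z'\cup\{e\})$ for every $e$ that is a pending existential obligation or the argument of an EX-formula in $H$. These sets describe the required successors of a root labelled $r$. This is correct because, when $r$ is safe, a pending universal (existential) obligation holds exactly if it holds at all (some) successors.

Finally apply Courcelle's theorem [4]: MSO model checking is FPT in the treewidth plus the length of the MSO formula. ∎

### Lower Bounds for the Fragments

The reductions let one propositional variable store many bits, spread over the worlds of a model.

**Definition 11.** An *$N$-bit register* over $T$ consists of formulas $\gamma$ and $\ell_i^0,\ell_i^1$ for $i\in[N]$ in $\mathrm{Flat}(T)$. They use $\mu$ *address variables*, and the $\ell_i^b$ may also use one *data variable* $v$. We require:

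- **(R1)** For each $i$, the formula $\gamma\wedge\ell_i^0\wedge\ell_i^1$ is unsatisfiable.
- **(R2)** There is a model $K$ of $\gamma$ over the address variables in which, for every $b\in\{0,1\}^N$, the variable $v$ can be interpreted so that all $\ell_i^{b_i}$ hold at the root.

We say that $T$ *has registers with $\mu(N)$ address variables* if such registers can be computed in time $N^{O(1)}$ for all $N\ge4$, and their formulas have nesting depth $O(1)$. Here an iterated conjunction or disjunction counts as one level.

**Lemma 12.** *Let $N=\max\{p+1,4\}$. If $T$ has registers with $\mu(N)$ address variables, then pw-SAT reduces in polynomial time to $\mathrm{CTL}_1\text{-SAT}(T)$ with a path decomposition of width $\mu(N)+O(1)$. For every $T$ there is such a reduction with width $O(N)$.*

*Proof.* Let $Y_1,\dots,Y_m$ be the given bags. Make a copy $z_{t,i}$ of the $i$-th variable of $Y_t$. The variables of a clause form a clique and so lie in a common bag. Rewrite each clause over the copies of such a bag. For each variable of $Y_t\cap Y_{t+1}$, add two clauses that equate its two copies. We obtain an equisatisfiable CNF $\Psi_1\wedge\dots\wedge\Psi_m$ in which $\Psi_t$ mentions only copies from bags $t$ and $t+1$.

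Take fresh data variables $v_1,\dots,v_m$. Replace the literal $z_{t,i}$ by $\ell_i^1(v_t)$ and the literal $\neg z_{t,i}$ by $\ell_i^0(v_t)$. Call the results $\Psi'_t$, and put
$$\varphi=\gamma\wedge\Psi_1'\wedge\dots\wedge\Psi_m'.$$
Given a satisfying assignment, apply (R2) to each $v_t$ separately in the same structure $K$. This gives a model of $\varphi$. Given a model of $\varphi$, set $z_{t,i}$ to true exactly if $\ell_i^1(v_t)$ holds at the root. By (R1), every literal whose replacement holds is then true, so the CNF is satisfied.

For the width, bracket all iterated connectives to the left. Traverse the syntax tree with a stack: pop a vertex and push its arguments, with the right argument on top. Every branch of the tree has $O(1)$ right turns, so the stack has size $O(1)$. For each step, form a bag from the popped vertex and the new stack. This is a path decomposition of the syntax tree in which each vertex shares a bag with all its arguments.

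Now identify the occurrences of each variable, and add it to all bags between its first and last appearance. The $\Psi'_t$ are traversed one after another, and $v_t$ occurs only in $\Psi'_{t-1}$ and $\Psi'_t$. So each bag receives at most $\mu(N)$ address variables and $O(1)$ data variables.

For the last claim, omit $\gamma$ and keep the literals. Each bag then receives $O(N)$ of the variables $z_{t,i}$. ∎

It remains to construct registers. An *address* is an assignment to the address variables, and $\langle c\rangle$ is the conjunction of literals that describes the address $c$. Thus $M$ distinct addresses need $\lceil\log M\rceil$ variables. We use (1) freely. In each construction the bounds on time and nesting depth are evident.

**Lemma 13.** *Every $T$ of class II has registers with $\log N+O(1)$ address variables.*

*Proof.* Use the addresses $0,\dots,N$. For $\mathsf O=\mathsf{AX}$ or $\mathsf O=\mathsf{AG}$ put
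$$\ell_i^1=\mathsf O(\neg\langle i\rangle\vee v),\qquad\ell_i^0=\mathsf O(\neg\langle i\rangle\vee\neg v).$$
Then (R1) holds if $\gamma$ forces each address $i\in[N]$ to appear in the scope of $\mathsf O$. Condition (R2) holds if $\gamma$ is satisfiable, since we can make $v$ true exactly at the addresses $i$ with $b_i=1$. Let the *star* be the structure with a root of address $0$ and looping successors of addresses $1,\dots,N$.

Suppose that $T$ contains AX and meets {EX, EG, EU, ER}. Take $\mathsf O=\mathsf{AX}$ and
$$\gamma=\langle0\rangle\wedge\mathsf{AX}\neg\langle0\rangle\wedge\bigwedge_{i\in[N]}\eta_i,$$
where $\eta_i$ is whichever of $\mathsf{EX}\langle i\rangle$, $\mathsf{EG}(\langle0\rangle\vee\langle i\rangle)$, and $\mathsf E[\langle0\rangle\,\mathsf U\,\langle i\rangle]$ is available. In each case $\gamma$ forces a successor of address $i$, and the star is a model.

Otherwise AG is available, together with some $\mathsf O'\in\{\mathsf{EX},\mathsf{EF},\mathsf{AF}\}$. Take $\mathsf O=\mathsf{AG}$ and $\gamma=\bigwedge_{i\in[N]}\mathsf O'\langle i\rangle$. The star is a model for EX and EF. For AF take a path through $1,\dots,N$ that ends in a loop. ∎

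For the remaining classes we need a precedence formula. For propositional $\alpha,\beta$, let $\alpha\prec\beta$ denote $\mathsf A[\neg\beta\,\mathsf U\,\alpha]$ or $\mathsf A[\alpha\,\mathsf R\,\neg\beta]$, whichever is available. Both versions have the following properties.

- **(P1)** If $\alpha\prec\beta$ holds, then on every path each $\beta$-position has an $\alpha$-position at or before it.
- **(P2)** If every path has an $\alpha$-position strictly before all its $\beta$-positions, then $\alpha\prec\beta$ holds.

**Lemma 14.** *Every $T$ of class III has registers with $\log N-\log\log N+O(1)$ address variables.*

*Proof.* Put $s=\lfloor\frac12\log N\rfloor$, $q=2^s\le\sqrt N$, and $m=\lceil N/s\rceil$. Split the $N$ bits into $m$ groups of $s$ bits, padding the last group, and identify $[q]$ with $\{0,1\}^s$. Use addresses $c_0,\dots,c_q$ and $d_1,\dots,d_m$. Their number is $O(N/\log N)$, as required.

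The $c_h$ will appear in order, and the value of group $j$ is the gap in which $\delta_j=\langle d_j\rangle\wedge v$ first holds. At least one operator $\mathsf{QF}$ is available. Put
$$\gamma=\mathsf{QF}\langle c_q\rangle\wedge\bigwedge_{h\in[q]}\big(\langle c_{h-1}\rangle\prec\langle c_h\rangle\big),$$
$$\mathit{gap}_{j,h}=\big(\langle c_{h-1}\rangle\prec\delta_j\big)\wedge\big(\delta_j\prec\langle c_h\rangle\big).$$
For a bit $i$ in group $j$, let $\ell_i^b$ be the disjunction of $\mathit{gap}_{j,h}$ over all $h\in[q]$ that give this bit the value $b$.

For (R1), take a model of $\gamma$ and a path on which $c_q$ occurs. By (P1), all $c_h$ occur on it, and their first occurrences are strictly increasing. If $\mathit{gap}_{j,h}$ holds, then (P1) shows that $\delta_j$ occurs on this path. Its first occurrence lies strictly between those of $c_{h-1}$ and $c_h$. For each $j$ this is possible for at most one $h$, which proves (R1).

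For (R2), let $K$ be the single path
$$c_0\;d_1\cdots d_m\;c_1\;d_1\cdots d_m\;c_2\;\cdots\;d_1\cdots d_m\;c_q$$
with a loop at the end. It satisfies $\gamma$. If group $j$ has the value $h$, make $v$ true at the copy of $d_j$ between $c_{h-1}$ and $c_h$, and at no other copy of $d_j$. Then $\mathit{gap}_{j,h}$ holds by (P2). ∎

**Lemma 15.** *Every $T$ of class IV has registers with $\log\log N+O(1)$ address variables.*

*Proof.* Put $m=2\lceil\log N\rceil$ and use the addresses $0,1,\dots,m$ and $\mathit{end}$. For $i\in[N]$, let $M_i\subseteq[m]$ contain exactly one element of each pair $\{2j-1,2j\}$, selected by the $j$-th binary digit of $i-1$. No $M_i$ is contained in another. Put $\gamma=\top$ and
$$\theta_i=v\vee\bigvee_{c\in[m]\setminus M_i}\langle c\rangle.$$
If AF and EG are available, take
$$\ell_i^1=\mathsf{AF}\theta_i,\qquad\ell_i^0=\mathsf{EG}\neg\theta_i.$$
Otherwise $\prec$ and EU are available, and we take
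$$\ell_i^1=\big(\theta_i\prec\langle\mathit{end}\rangle\big),\qquad\ell_i^0=\mathsf E\big[\neg\theta_i\,\mathsf U\,(\langle\mathit{end}\rangle\wedge\neg\theta_i)\big].$$
Condition (R1) follows from duality in the first case and from (P1) in the second.

For (R2), let $K$ have a root of address $0$ and $N$ disjoint branches. Branch $i$ runs through the addresses in $M_i$ and then reaches a looping world of address $\mathit{end}$. Make $v$ true exactly at the first worlds of the branches $i$ with $b_i=1$.

Every branch $j\ne i$ meets $\theta_i$ strictly before $\mathit{end}$, because $M_j\not\subseteq M_i$. If $b_i=1$, then so does branch $i$, and $\ell_i^1$ holds. If $b_i=0$, then the path along branch $i$ never meets $\theta_i$, and it witnesses $\ell_i^0$. ∎

## 4 Conclusion

The W[1]-hardness results of [16] need nested operators, unless FPT = W[1]. At temporal depth one every fragment is fixed-parameter tractable in the treewidth, and four growth rates occur. For pathwidth, improving any of them from $O$ to $o$ is equivalent to the speed-up of propositional satisfiability stated in Theorem 1.

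Classical complexity does not see these differences, since all flat fragments are NP-complete [14]. The operator AF stands out. With negation, it alone requires triple-exponential dependence on the width unless NP has subexponential algorithms, and adding all other operators does not raise the growth rate. We make no claim here about nested AF.

Our bounds fix the exponents only up to the constants hidden in the $O$-notation. It would be interesting to determine these constants, for instance under the primal pathwidth SETH [12]. Another question concerns depth-one CTL\*, where a quantifier may govern a Boolean combination of path formulas. There the concatenation property behind Lemma 7 fails, and a fifth growth rate may appear.
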